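# Task Recommendation with Gold Tasks When the Realized Estimation Error Is Charged: Instance-Optimal Regret and Its Price

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kang and Tay model task recommendation in crowdsourcing as a multi-armed bandit in which a worker's reliability is estimated by the empirical mean of $g$ gold answers, and each ordinary task is charged in proportion to $\sigma^2/g$. Their optimal regret has order $\sqrt n$. This charge is the mean squared error when $g$ is independent of the answers, but not in general. We keep their model and estimator, and charge the realized squared error instead. For every instance with a unique best category, of reliability $p\in(0,1)$, we determine the order of the least regret of any strategy, including strategies tuned to that instance. It is $\Theta(n^{1/4})$ for rational $p$, $\Theta(n^{5/14})$ for almost every $p$, and always $O(n^{2/5})$. One strategy that knows neither the parameters nor the horizon attains these orders on any prescribed countable set of reliabilities, up to an additive $O(n^{1/4}\log n)$. We also find the limits of this gain. With the other parameters fixed, no strategy has regret $o(\sqrt n)$ for uncountably many $p$, and regret $O(n^\gamma)$ at one $p$ forces worst-case regret $\Omega(n^{3/2-2\gamma})$ nearby. For almost every $p$, this trade-off is tight for $5/14\le\gamma\le1/2$.

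## 1 Introduction

A crowdsourcing platform usually cannot check the answers it collects. It therefore mixes in gold tasks, whose solutions it knows, and scores a worker by the fraction of these answered correctly. The score is used to pay the worker and to weight the worker's answers. Gold tasks produce no useful work, so the platform must decide how many an accurate score is worth.

In [1], Kang and Tay formulated this decision as a multi-armed bandit (MAB) over task categories. They deduct a multiple of $\sigma^2/g$ from the reward of each non-gold task, where $\sigma^2$ is the variance of one answer and $g$ is the number of gold tasks completed in the category. They proved an $\Omega(\sqrt n)$ regret bound, which holds on every nondegenerate instance even for strategies that know the parameters, and gave three strategies that match it. Bandits with costly observations are also studied in [2], [3], without this charge.

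The justification for the charge in [1] is that $\sigma^2/g$ is the conditional variance of the score given $g$. This can fail when $g$ depends on the answers, as it does in the greedy strategy of [1]. For example, suppose that a worker of reliability $1/2$ receives a third gold task only if the first two outcomes agree. Given $g=2$, the score is exactly right. Reference [4] studies the bias and risk that adaptive sampling causes in general. The lower bound of [1] is valid for the charge as defined there, but it leaves open what regret is possible for the error that the charge represents.

In this paper, we answer that question for instances with a unique best category, whose reliability $p$ lies in $(0,1)$. Theorems 1 and 2 give the least achievable regret on each such instance, at every horizon, up to constant factors. It depends on how well $p$ is approximated by fractions. The typical order is $n^{5/14}$, and the exponent oscillates with $n$ once the irrationality exponent of $p$ exceeds $3$ (Theorem 5). Theorem 3 removes the knowledge of the parameters on any prescribed countable set of reliabilities, at an additive cost $O(n^{1/4}\log n)$. Theorem 4 shows that countability is necessary and gives the price paid on neighboring instances. In particular, it recovers the $\Omega(\sqrt n)$ bound for all strategies whose regret is $O(\sqrt n)$ uniformly over an interval of reliabilities.

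With one category, our problem reduces to the sequential estimation problem of Robbins [5], for Bernoulli observations. Stopping rules are known to improve on the best fixed sample size in the second-order term of the risk [6], [7], and Bayesian stopping rules for Bernoulli estimation are studied in [8]. To our knowledge, the order of the least risk of the stopped mean at a given $p$ has not been determined before. The gain we find is a form of superefficiency [9], although it comes from stopping alone and the estimator is never altered. Our treatment of countable sets adapts an idea of Cover [10]. Theorem 4 is a sequential counterpart of Vovk's countability theorem [11] and uses a change of measure as in Brown and Low [12]. Transitions governed by Diophantine approximation are known for random walks on the circle [13].

Section 2 states the model and Section 3 proves the lower bound. Section 4 gives the strategies and their price. Section 5 evaluates the regret order for particular reliabilities, and Section 6 lists open questions.

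*Notations:* We write $\|x\|$ for the distance from $x$ to the nearest integer, $x\wedge y=\min\{x,y\}$ and $x^+=\max\{x,0\}$. The letters $c,C$ denote positive constants that may change between occurrences and depend only on $K,\beta,\kappa$ below. Constants implied by $O$, $\Omega$ and $\Theta$ may also depend on the instance and the strategy.

## 2 System Model

There are $K$ categories. At each time step, the platform recommends a gold or a non-gold task from one of them. The worker accepts a task from category $k$ with probability $q_k$ and, having accepted, answers correctly with probability $p_k$, independently of the past. Acceptance is observed, while correctness is observed only for gold tasks. As in [1], one gold task per category is completed before the first step.

Let $g_k(t)$ be the number of gold tasks from category $k$ completed before step $t$. Let $\bar X_k(g)$ be the fraction of correct answers among the first $g$ completed gold tasks of that category. A gold task earns nothing. In [1], a non-gold task from category $k$ at step $t$ earns $q_k(p_k-\beta p_k(1-p_k)/g_k(t))^+$, where $\beta>0$. Here it earns

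$$q_k\Big(p_k-\beta\big(\bar X_k(g_k(t))-p_k\big)^2\Big)^+. \tag{1}$$

This is our only change to the model. The two charges have the same conditional expectation given $g_k(t)$ whenever $g_k(t)$ is independent of the answers.

Let $*$ maximize $q_kp_k$. The *loss* of a step is $q_*p_*$ minus its reward, and lies in $[0,1]$. The regret $R(n)$ is the expected total loss of the first $n$ steps. We write $p=p_*$ and assume throughout that, for some $\kappa\in(0,1/2]$,

$$\kappa\le p\le1-\kappa,\qquad q_*p_*\ge\kappa,\qquad q_*p_*-q_kp_k\ge\kappa\quad(k\ne *). \tag{2}$$

Every instance with a unique best category, $q_*>0$ and $0<p<1$ satisfies (2) for some $\kappa$.

Let $X_1,X_2,\dots$ indicate the correctness of the successive completed gold tasks of category $*$, and put

$$S_g=\sum_{i\le g}X_i,\qquad W_g=S_g-gp,\qquad e_g=W_g/g,\qquad \sigma^2=p(1-p).$$

We draw in advance all acceptances, all gold answers in other categories and all auxiliary randomization, and collect them in a variable $\xi$. It is independent of $(X_i)$, and its law does not depend on $p$. Stopping times refer to the filtration $(\mathcal F_g)$ generated by $\xi,X_1,\dots,X_g$. For a bounded stopping time $\tau\ge1$, a tolerance $\delta>0$ and an integer $f\ge1$, define

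$$J_n(\tau)=\mathbb E[\tau+ne_\tau^2],\qquad H_{\delta,f}=\inf\{g\ge f:|e_g|\le\delta\}.$$

Stirling's formula gives, for integers $g\ge1$ and $s$,

$$\mathbb P(S_g=s)\le C/\sqrt g, \tag{3}$$

$$\mathbb P(S_g=s)\ge c/\sqrt g\quad\text{if } |s-gp|\le3\text{ and } g\ge3/\kappa. \tag{4}$$

Since $\mathbb EW_g^2=\sigma^2g$ and $\mathbb EW_g^4\le g^2$, Hölder's inequality gives

$$\mathbb E|W_g|\ge c_0\sqrt g,\qquad c_0=(\kappa(1-\kappa))^{3/2}. \tag{5}$$

We also use Wald's identity $\mathbb EW_\tau^2=\sigma^2\mathbb E\tau$ for bounded stopping times.

## 3 Optimal Regret Order

For $0<\delta\le1$, let $Q=\delta^{-1/3}$ and $\lambda=\min_{1\le b\le Q}b\|bp\|$, where $b$ ranges over integers. We define $h=h_p(\delta)$ in two cases.

- *Near case:* some fraction with denominator at most $Q$ lies in $[p-\delta,p+\delta]$. Then $h$ is the least denominator of such a fraction.
- *Far case:* there is no such fraction. Then $h=\max\{Q,(\delta\lambda)^{-1/4}\}$.

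Lemmas 3 and 4 show that $h^2$ is the typical number of gold answers needed before the score first comes within $\delta$ of $p$. Set

$$\Psi_p(n)=\inf_{0<\delta\le1}\big\{n\delta^2+n^{1/4}h_p(\delta)\big\}. \tag{6}$$

In the far case $\lambda>\delta$, so $1\le h\le\delta^{-1/2}$ in both cases. Taking $\delta=n^{-3/10}$ for the upper bound, we get

$$n^{1/4}\le\Psi_p(n)\le2n^{2/5}. \tag{7}$$

**Theorem 1.** *Under (1) and (2), every strategy, even one that knows $n$ and all the parameters, satisfies*

$$R(n)\ge c\min\{n\delta^2,\ n^{1/4}h_p(\delta)\}\quad\text{for all }\delta\in(0,1]. \tag{8}$$

*In particular, $R(n)\ge c\Psi_p(n)$.*

The proof uses three lemmas. The first extracts a stopping time from a strategy.

**Lemma 1.** *Let $U$ be uniform on $\{1,\dots,n\}$, independent of everything else, and included in $\xi$. Then $\tau=g_*(U)$ is a bounded stopping time and $J_n(\tau)\le CR(n)$.*

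*Proof.* To decide whether $\tau\le g$, run the strategy until step $U$ begins or $X_{g+1}$ is needed. Thus $\{\tau\le g\}\in\mathcal F_g$. Also $1\le\tau\le n$.

A gold task, or any task from a category $k\neq *$, loses at least $\kappa$. A non-gold task from $*$ at step $t$ loses $q_*\min\{p,\beta e_{g_*(t)}^2\}$. As $|e_g|\le1$, step $t$ loses at least $ce_{g_*(t)}^2$ in every case. Summing over $t$ gives $n\mathbb Ee_\tau^2\le CR(n)$. The first step alone gives $R(n)\ge c$, because $|e_1|\ge\kappa$. Hence $\mathbb E\tau\le1+R(n)/\kappa\le CR(n)$. ∎

The next lemma says that a stopping time of small cost must often stop early.

**Lemma 2.** *If $x>0$ and $J_n(\tau)\le\frac12c_0n^{1/4}\sqrt x$, then $\mathbb P(\tau<x)\ge c_0^2$.*

*Proof.* The inequality of arithmetic and geometric means gives

$$4n^{1/4}|W_\tau|\le\tau+\tau+nW_\tau^2/\tau^2+W_\tau^2 .$$

By Wald's identity, $n^{1/4}\mathbb E|W_\tau|\le J_n(\tau)$. Let $G=\lceil x\rceil$. Since $|W_g|$ is a submartingale, (5) and the Cauchy–Schwarz inequality yield

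$$\mathbb E|W_\tau|\ge\mathbb E\big[|W_G|\mathbf 1_{\{\tau\ge G\}}\big]\ge\sqrt G\Big(c_0-\tfrac12\sqrt{\mathbb P(\tau<x)}\Big).$$

If $\mathbb P(\tau<x)<c_0^2$, the right side exceeds $\frac12c_0\sqrt x$, which contradicts the hypothesis. ∎

The last lemma says that an early stop is rarely accurate.

**Lemma 3.** *For $0<x\le h^2$, we have $\mathbb P(H_{\delta,1}\le x)\le C\sqrt x/h$.*

*Proof.* List the reduced fractions in $[p-\delta,p+\delta]$ in order of their denominators $b_1\le b_2\le\cdots$. The first $i$ are pairwise at least $b_i^{-2}$ apart, so $i-1\le2\delta b_i^2$. Consequently

$$\sum_{i\ge2:\ b_i\le x}\frac1{b_i}\le\sum_{1\le j\le2\delta x^2}\sqrt{2\delta/j}\le4\delta x .$$

The score $S_g/g$ can equal the $i$-th fraction only when $b_i$ divides $g$. By (3), this happens for some $g\le x$ with probability at most $C\sum_{1\le j\le x/b_i}(jb_i)^{-1/2}\le C\sqrt x/b_i$. Therefore

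$$\mathbb P(H_{\delta,1}\le x)\le C\big(\sqrt x/b_1+(\sqrt x/Q)^3\big).$$

This proves the lemma in the near case, where $h=b_1\le Q$. It also proves it in the far case when $h=Q<b_1$.

There remains the far case with $h=(\delta\lambda)^{-1/4}>Q$. Then $\lambda^3<\delta$, so $\lambda<1/h$. Write $\lambda=b^2\eta$, where $b\le Q$ and $\eta=|p-a/b|>\delta$ for an integer $a$.

Suppose that $g\le x$ and $|e_g|\le\delta$. Then $|W_g|\le\delta h^2\le1$. The integer $j=|bS_g-ag|$ lies between $bg(\eta-\delta)$ and $bg(\eta+\delta)$, so

$$1\le j\le2b\eta x,\qquad g\ge\frac j{2b\eta},\qquad\Big|g-\frac j{b\eta}\Big|\le\frac{x\delta}\eta .$$

For each $j$, these conditions confine $g$ to a deterministic interval of length at most $\ell=2x\delta/\eta$, whose first integer $t$ is at least $j/(2b\eta)$.

If $|W_g|\le1$ somewhere in that interval, then $|W_t|\le1+\max_{0\le u\le\ell}|W_{t+u}-W_t|$. The maximum is independent of $W_t$ and has mean at most $\sqrt\ell$, by Doob's inequality. By (3), this event has probability at most $C(1+\sqrt\ell)/\sqrt t$. Summing over $j$,

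$$\mathbb P(H_{\delta,1}\le x)\le C(1+\sqrt\ell)\,b\eta\sqrt x\le C\big(\lambda\sqrt x+x/h^2\big)\le C\sqrt x/h.\qquad∎$$

*Proof of Theorem 1.* Take $\tau$ from Lemma 1. By Lemma 3, we can choose $x=ch^2$ so that $\mathbb P(H_{\delta,1}\le x)\le c_0^2/2$. If the hypothesis of Lemma 2 fails, then $J_n(\tau)\ge cn^{1/4}h$. Otherwise $\mathbb P(\tau<x<H_{\delta,1})\ge c_0^2/2$. On this event $|e_\tau|>\delta$, so $J_n(\tau)\ge cn\delta^2$. Lemma 1 now gives (8).

Finally, choose $\delta$ with $n\delta^2=\Psi_p(n)/2$. Then $\delta\le1$ by (7), and $n^{1/4}h_p(\delta)\ge\Psi_p(n)/2$ by (6). ∎

## 4 Order Optimal Strategies

Both of our strategies stop testing when the score is close to a target value, or when a cap is reached. Neither uses the horizon. Epoch $r=1,2,\dots$ has $n_r=4^r$ steps and cap $T_r=2^{r+1}=2\sqrt{n_r}$. The tolerance for a target $z\in(0,1)$ is

$$\delta_r(z)=\sqrt{2\Psi_z(n_r)/n_r}\le2n_r^{-3/10}. \tag{9}$$

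By (6), $\Psi_z(n)/n$ is nonincreasing and $\Psi_z(n)/n^{1/4}$ is nondecreasing. Hence $\delta_r(z)$ is nonincreasing in $r$, and

$$\sum_{r:\ n_r\le4n}\Psi_z(n_r)\le C\Psi_z(4n)\le C\Psi_z(n). \tag{10}$$

This sum includes every epoch that begins by step $n$.

### 4.1 Tuned Recommendation Strategy

The tuned recommendation strategy (TR) is given $*$ and $p$. It shows that Theorem 1 is sharp, and it is the building block for Section 4.2.

> **Algorithm 1 (TR).** In epoch $r$, for as long as steps remain:
> 1. Recommend gold tasks from $*$ until the total number completed is $\tau_r=H_{\delta_r(p),1}\wedge T_r$.
> 2. Recommend non-gold tasks from $*$.

The counts $\tau_r$ are nondecreasing stopping times, so the rule can be carried out.

**Theorem 2.** *Under (1) and (2), TR satisfies $R(n)\le C\Psi_p(n)$ for all $n$.*

The main step is a converse to Lemma 3.

**Lemma 4.** *For $\delta\in(0,1]$ and integers $f,T\ge1$,*

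$$\mathbb E[H_{\delta,f}\wedge T]\le C\big(h+\sqrt f\big)\sqrt T .$$

*Proof.* Write $H=H_{\delta,f}$. Call $g\ge0$ a *visit* if $|W_g|\le1$, and let $N$ be the number of visits $g<H$.

*Step 1: reduction to counting visits.* Let $\zeta$ be the minimum of $H\wedge T$ and the first $g$ with $|W_g|\ge\sqrt T$. The expected increment of $|W_g|$ is at most $1$ at a visit and is zero elsewhere. Hence $\mathbb E|W_\zeta|\le\mathbb EN$. As $|W_\zeta|\le2\sqrt T$, Wald's identity and Markov's inequality give

$$\sigma^2\mathbb E\zeta\le2\sqrt T\,\mathbb EN,\qquad\mathbb P(\zeta<H\wedge T)\le\mathbb EN/\sqrt T .$$

Thus $\mathbb E[H\wedge T]\le C\sqrt T\,\mathbb EN$, and it suffices to prove $\mathbb EN\le C(h+\sqrt f)$.

By (3), the expected number of visits before $f$ is at most $C\sqrt f$. A visit $g$ with $f\le g<H$ satisfies $g<1/\delta$. This settles the case $\delta>(\kappa/12)^3$, so assume $\delta\le(\kappa/12)^3$.

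*Step 2: repeated trials.* Let $m=\lceil3h^2/\kappa\rceil$. We claim that for every integer $0\le t<1/\delta$, on the event that $t$ is a visit,

$$\mathbb P\big(|e_g|\le\delta\text{ for some }g\in[t+m,t+2m]\ \big|\ \mathcal F_t\big)\ge c. \tag{11}$$

Assume this for now. Start a trial of $2m$ steps at the first visit at or after $f$, and start each later trial at the first visit after the preceding trial ends. By (11), the expected number of trials that start before $H$ is at most $1/c$. By (3), the conditional expected number of visits in each trial is at most $C\sqrt m\le Ch$. The bound on $\mathbb EN$ follows.

To prove (11), we choose a set $B$ of integers in $[t+m,t+2m]$, and for each $g\in B$ an integer $s_g$ with $|s_g-gp|\le\min\{2,\delta g\}$. Put

$$Z=\sum_{g\in B}\mathbf 1_{\{S_g=s_g\}},\qquad D=1+\max_{g\in B}\sum_{g'\in B,\ g'>g}(g'-g)^{-1/2}.$$

By (4), $\mathbb E[Z\mid\mathcal F_t]\ge c|B|/\sqrt m$. Conditioning on the first $g\in B$ with $S_g=s_g$ and using (3), we get $\mathbb E[Z\mid\mathcal F_t]\le CD\,\mathbb P(Z>0\mid\mathcal F_t)$. So (11) follows once we arrange that

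$$|B|\ge cD\sqrt m. \tag{12}$$

*Step 3: the near case.* Let $|p-a/b|\le\delta$ with $b=h$. Take for $B$ the multiples of $b$ in $[t+m,t+2m]$, and let $s_g=ga/b$. Our bound on $\delta$ gives $2m\delta\le1$, so $|s_g-gp|\le\delta g\le2$. Moreover $|B|\ge m/(2b)$ and $D\le1+2\sqrt m/b\le3\sqrt m/b$. This gives (12).

*Step 4: the far case.* Put $\varepsilon=\delta m$. Let $B$ consist of the integers $g\in[t+m,t+2m]$ with $\|gp\|\le\varepsilon$, and let $s_g$ be an integer nearest to $gp$. If $\varepsilon\ge1/2$, then $|B|=m+1$ and $D\le3\sqrt m$, so (12) holds. Assume $\varepsilon<1/2$. From $m\ge6h^2$ we obtain

$$\varepsilon\ge6/Q,\qquad\varepsilon\sqrt m\ge1,\qquad\varepsilon m\lambda\ge36. \tag{13}$$

Dirichlet's theorem provides coprime integers $a,b$ with $1\le b\le2/\varepsilon$ and $bp=a\pm\theta$, where $0\le\theta\le\varepsilon/2$. Since $b\le Q$, we have $b\theta\ge\lambda>0$. Hence $m\theta\ge\varepsilon m\lambda/2\ge18$.

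For $y>0$, the inequality $\|gp\|\le y$ holds if and only if there is an integer $j$ with

$$j\equiv\mp ag\pmod b,\qquad|g\theta-j|\le by .$$

For fixed $j$, the solutions $g$ form a progression $P_j(y)$. It consists of one residue class modulo $b$ within an interval of length $2by/\theta$ centered at $j/\theta$.

The progressions $P_j(\varepsilon)$ are disjoint because $\varepsilon<1/2$, and each has at least $\varepsilon/\theta$ terms. Since $b\varepsilon\le2$, at least $m\theta-5\ge m\theta/2$ of them lie inside $[t+m,t+2m]$. Thus $|B|\ge\varepsilon m/2$.

A positive difference $u$ of two elements of $B$ satisfies $u\le m$ and $\|up\|\le2\varepsilon$. It therefore lies in some $P_j(2\varepsilon)$, with $|u\theta-j|\le4$ and so $-4\le j\le2m\theta$. Each such progression has at most $1+4\varepsilon/\theta$ terms. For each of the twelve values $j<8$, the sum of $u^{-1/2}$ over its positive terms is at most

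$$1+\sum_{1\le i\le4\varepsilon/\theta}(ib)^{-1/2}\le1+4\sqrt{\varepsilon/\lambda}\le2\varepsilon\sqrt m,$$

by (13). For $j\ge8$ we have $u\ge j/(2\theta)$, so these progressions together contribute at most

$$\frac{5\varepsilon}\theta\sum_{1\le j\le2m\theta}\sqrt{2\theta/j}\le20\varepsilon\sqrt m .$$

Hence $D\le C\varepsilon\sqrt m$, which gives (12) and completes the proof. ∎

*Proof of Theorem 2.* We first show that for every integer $f\ge1$, the stopping time $\tau=H_{\delta_r(p),f}\wedge T_r$ satisfies

$$J_{n_r}(\tau)\le C\big(\Psi_p(n_r)+n_r^{1/4}\sqrt f\big). \tag{14}$$

Choose $\delta\in(0,1]$ with $n_r\delta^2+n_r^{1/4}h_p(\delta)\le2\Psi_p(n_r)$. Then $\delta\le\delta_r(p)$, so $\tau\le H_{\delta,f}\wedge T_r$. Lemma 4 bounds $\mathbb E\tau$ by the right side of (14). Either $|e_\tau|\le\delta_r(p)$ or $\tau=T_r$, so

$$n_re_\tau^2\le2\Psi_p(n_r)+W_\tau^2 .$$

Wald's identity now gives (14).

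Acceptances are independent of answers, so the expected number of gold tasks recommended in epoch $r$ is at most $\mathbb E\tau_r/q_*$. Each non-gold task in that epoch loses at most $\beta e_{\tau_r}^2$. The expected loss of the epoch is therefore at most $CJ_{n_r}(\tau_r)$. Apply (14) with $f=1$, followed by (7) and (10). ∎

### 4.2 List Recommendation Strategy

The list recommendation strategy (LR) does not know the $p_k$ or the $q_k$. Its inputs are a finite or countable list of distinct numbers $z_1,z_2,\ldots\in(0,1)$ and a parameter $\alpha\in[0,1/2]$. Put

$$\rho_i=\min\big(\{2^{-i}\}\cup\{|z_i-z_j|:j<i\}\big),\qquad f_r=\max\{r^2,\lceil n_r^\alpha\rceil\}\le T_r .$$

Let $\tau_k(r)$ be the least $g$ such that either $g=T_r$ or, for some $i$,

$$g\ge f_r/\rho_i^2\quad\text{and}\quad|\bar X_k(g)-z_i|\le\delta_r(z_i). \tag{15}$$

Only finitely many $i$ need to be tested in an epoch. Also $f_r\le\tau_k(r)\le T_r$, and $\tau_k(r)$ is nondecreasing in $r$.

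> **Algorithm 2 (LR).** In epoch $r$, for as long as steps remain:
> 1. In each category with fewer than $r^2$ gold recommendations so far, bring their number up to $r^2$.
> 2. Let $k_r$ be a category with the most accepted and correct answers among its first $r^2$ gold recommendations.
> 3. Recommend gold tasks from $k_r$ until the total number completed is $\tau_{k_r}(r)$.
> 4. Recommend non-gold tasks from $k_r$.

Since $\rho_i\le1/2$ and $T_r>r^2$, we have $\tau_k(r)\ge r^2+1$. Thus line 1 never takes the completed count, including the initial gold task, past $\tau_k(r)$.

**Theorem 3.** *Under (1) and (2), LR has the following properties.*

*(a) On every instance, $R(n)\le Cn^{1-\alpha}$.*

*(b) If $p$ is on the list, then $R(n)=O\big(\Psi_p(n)+n^{1/4}\log n+n^{1/4+\alpha/2}\big)$.*

*(c) $R(n)=O(\sqrt n)$ for all $p$ outside a Lebesgue null set that depends only on the list. This set is empty if the list is finite.*

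*Proof.* Write $\tau=\tau_*(r)$. By Hoeffding's inequality, $\mathbb P(k_r\ne *)\le Ke^{-\kappa^2r^2/2}$. As in the proof of Theorem 2, the expected loss of epoch $r$ is at most

$$Kr^2+Kn_re^{-\kappa^2r^2/2}+CJ_{n_r}(\tau).$$

Over the epochs that begin by step $n$, the first two terms sum to at most $C\log^3(2n)$. It remains to bound the third.

The sequence $(e_g)$ is a reverse martingale, so Doob's inequality gives $\mathbb E\sup_{g\ge f_r}e_g^2\le4\sigma^2/f_r\le1/f_r$. Hence $J_{n_r}(\tau)\le T_r+n_r/f_r\le3n_r^{1-\alpha}$. Summing proves (a).

Call $p$ *regular* if there is $\rho>0$ such that $|p-z_i|\ge\rho\rho_i$ whenever $z_i\ne p$. Every listed number is regular, by the definition of $\rho_i$. A number that is not regular lies within $2^{-i}$ of $z_i$ for infinitely many $i$. Such numbers form a null set, which is empty for a finite list.

Let $E_r$ be the event that $|e_g|\le2\sqrt{r/g}$ for all $1\le g\le T_r$. Its complement has probability at most $2T_re^{-8r}$, and so contributes $O(1)$ to $J_{n_r}(\tau)$. Suppose that $E_r$ occurs and (15) holds for category $*$ at some $g\le T_r$. By (9), $\delta_r(z_i)\le3/\sqrt g$, so

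$$|p-z_i|\le5\sqrt{r/g}\le5\rho_i/\sqrt r .$$

For regular $p$ and all large $r$, this forces $z_i=p$.

If $p=z_j$, it follows that for large $r$, on $E_r$, we have $\tau=H_{\delta_r(p),f}\wedge T_r$ with $f=\lceil f_r/\rho_j^2\rceil$. Then (14) and (10) give (b), which also implies (c) for listed $p$. If $p$ is regular and unlisted, then $\tau=T_r$ on $E_r$ for large $r$. Hence $J_{n_r}(\tau)\le T_r+n_r\sigma^2/T_r+O(1)=O(\sqrt{n_r})$, which gives (c). ∎

For example, take $\alpha=0$ and the list $0.1,0.2,\dots,0.9$. Then LR has regret $O(\sqrt n)$ on every instance satisfying (2). It has regret $O(n^{1/4}\log n)$ when $p$ is listed, by Theorem 5(a) below. This includes the best reliabilities $0.7$ and $0.8$ used in the simulations of [1].

### 4.3 Discussions

We now ask whether one strategy can beat $\sqrt n$ on a larger set than LR does, and what it must give up elsewhere. Fix all parameters except $p$. Let $p$ range over a compact interval $I$ of positive length on which (2) holds, and write $R_p(n)$ for the regret. In this subsection, constants may also depend on the length $|I|$.

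**Theorem 4.** *Under (1), consider a strategy that may depend on $n$ and on the fixed parameters, but not on $p$.*

*(a) For every $p\in I$ and every $n$,*

$$R_p(n)^2\,\sup_{p'\in I}R_{p'}(n)\ge cn^{3/2}.$$

*(b) For all but countably many $p\in I$, we have $\limsup_{n\to\infty}R_p(n)/\sqrt n\ge c$.*

*Proof.* We first show that there is $c_1>0$ such that, for $p,p'\in I$ at distance $d>0$,

$$R_p(n)\le c_1\min\{n^{1/4}/d,\ nd^2\}\quad\Longrightarrow\quad R_{p'}(n)\ge c_1nd^2. \tag{16}$$

The stopping time $\tau$ of Lemma 1 is the same function of $\xi,X_1,X_2,\dots$ on both instances. Let

$$A=\{\tau<d^{-2},\ |S_\tau/\tau-p|\le d/2\}.$$

Assume the left side of (16), with $c_1$ small. Lemmas 1 and 2 give $\mathbb P_p(\tau<d^{-2})\ge c_0^2$. Markov's inequality gives $\mathbb P_p(|e_\tau|>d/2)\le4J_n(\tau)/(nd^2)\le c_0^2/2$. Hence $\mathbb P_p(A)\ge c_0^2/2$.

The event $A$ is determined by $\xi$ and the first $\lfloor d^{-2}\rfloor$ answers. Applying the Cauchy–Schwarz inequality to their likelihood ratio,

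$$\mathbb P_p(A)^2\le\mathbb P_{p'}(A)\Big(1+\frac{d^2}{p'(1-p')}\Big)^{\lfloor d^{-2}\rfloor}\le C\,\mathbb P_{p'}(A).$$

On $A$, the score is at least $d/2$ away from $p'$. Lemma 1 on the instance $p'$ gives $R_{p'}(n)\ge cnd^2$. Decreasing $c_1$ if necessary proves (16).

For (a), put $d=c_2n^{1/4}/R_p(n)$. By Theorem 1 and (7), we can choose the constant $c_2\le c_1$ so that $d\le|I|/2$. Some $p'\in I$ is then at distance $d$ from $p$, and $R_p(n)\le c_1n^{1/4}/d$. By (16), at least one of $R_p(n)$ and $R_{p'}(n)$ is at least

$$c_1nd^2=c_1c_2^2\,n^{3/2}/R_p(n)^2 .$$

For (b), let $F_N$ be the set of $p\in I$ with $R_p(n)\le c_1\sqrt n/2$ for all $n\ge N$. Suppose that two points of $F_N$ are at distance $d\in(0,N^{-1/4}]$. For $n=\lceil d^{-4}\rceil\ge N$, we have $nd^2\ge\sqrt n$ and $n^{1/4}/d\ge\sqrt n/2$. This contradicts (16). Hence each $F_N$ is finite, and their union is countable. ∎

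Theorems 3 and 4 have three consequences.

- A subset of $I$ admits one strategy with regret $o(\sqrt n)$ at each of its points if and only if it is countable.
- A strategy with regret $O(\sqrt n)$ uniformly on $I$ has regret $\Omega(\sqrt n)$ at every point of $I$. In this sense, the conclusion of [1] carries over to the realized error.
- Suppose that $1/4<\gamma\le1/2$ and $\Psi_p(n)=O(n^\gamma)$. LR with the list $\{p\}$ and $\alpha=2\gamma-1/2$ has regret $O(n^\gamma)$ at $p$, and $O(n^{3/2-2\gamma})$ uniformly on $I$. So Theorem 4(a) is tight up to constants for every such $\gamma$.

## 5 Evaluation of the Regret Order

Let $R^\star(n)$ be the infimum of $R(n)$ over all strategies on a given instance. Theorems 1 and 2 show that $R^\star(n)=\Theta(\Psi_p(n))$. The irrationality exponent $\omega$ of an irrational $p$ is the supremum of those $\nu$ for which $|p-a/b|\le b^{-\nu}$ holds for infinitely many fractions $a/b$.

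**Theorem 5.** *Under (1) and (2), $R^\star(n)=O(n^{2/5})$, and the following hold.*

*(a) If $p$ is rational, then $R^\star(n)=\Theta(n^{1/4})$.*

*(b) If $\inf_{a/b}b^3|p-a/b|>0$, then $R^\star(n)=\Theta(n^{5/14})$. This covers almost every $p$ and every algebraic irrational $p$.*

*(c) If $p$ is irrational with $3\le\omega\le\infty$, then*

$$\liminf_{n\to\infty}\frac{\log R^\star(n)}{\log n}=\frac{\omega+2}{4\omega+2},\qquad\limsup_{n\to\infty}\frac{\log R^\star(n)}{\log n}=\frac{2\omega-1}{5\omega-1}.$$

*For $\omega=\infty$, these values are read as $1/4$ and $2/5$.*

*Proof.* The general bound is (7). If $p=a/b$, then $h_p(\delta)\le b$ for all $\delta\le b^{-3}$. Letting $\delta\to0$ gives $\Psi_p(n)\le bn^{1/4}$, and (a) follows from (7).

For $x\in[0,1/2]$, the terms $n\delta^2$ and $n^{1/4}\delta^{-x}$ are equal when $n=\delta^{-4(2+x)/3}$. Their common value is $n^{\phi(x)}$, where

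$$\phi(x)=\frac{1+2x}{4+2x}.$$

For $\nu\ge3$, put $x_-=1/\nu$ and $x_+=(\nu-1)/(2\nu)$. Then $x_-\le1/3\le x_+$, and

$$\phi(x_-)=\frac{\nu+2}{4\nu+2},\qquad\phi(x_+)=\frac{2\nu-1}{5\nu-1}.$$

Suppose that $|p-a/b|=\Omega(b^{-\nu})$ uniformly over all fractions. In the near case, $h=\Omega(\delta^{-1/\nu})$ and $h\le Q$. In the far case, $h\ge Q$ and $\lambda=b^2\eta$ for some $\eta=|p-a/b|>\delta$. Since $b=\Omega(\eta^{-1/\nu})$, we get $\lambda=\Omega(\delta^{1-2/\nu})$. In both cases, $h=\Omega(\delta^{-x_-})$ and $h=O(\delta^{-x_+})$. Therefore

$$R^\star(n)=\Omega(n^{\phi(x_-)}),\qquad R^\star(n)=O(n^{\phi(x_+)}). \tag{17}$$

For $\nu=3$, both exponents equal $5/14$. The hypothesis of (b) holds for almost every $p$ by the Borel–Cantelli lemma. It holds for algebraic irrationals by Roth's theorem [14], which states that they have $\omega=2$. This proves (b).

For (c), letting $\nu\downarrow\omega$ in (17), or using (7) if $\omega=\infty$, shows that the lower and upper limits lie between the two stated values. This suffices when $\omega=3$. Otherwise fix $3<\nu<\omega$ and take fractions $a/b$ with $0<\eta=|p-a/b|\le b^{-\nu}$ and $\eta\to0$.

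At $\delta=\eta$, the near case applies and $h\le b\le\delta^{-x_-}$. Along $n=\lceil\delta^{-4(2+x_-)/3}\rceil$, Theorem 2 gives $R^\star(n)=O(n^{\phi(x_-)})$.

At $\delta=\eta/2$, the fraction $a/b$ lies outside $[p-\delta,p+\delta]$, and $b\le Q$. Every other fraction with denominator at most $Q$ is at least $Q^{-2}$ away from $a/b$, and $Q^{-2}>3\delta$ for small $\delta$. Hence the far case applies. Since $\lambda\le b^2\eta\le\eta^{1-2/\nu}$, we have $h=\Omega(\delta^{-x_+})$. Along $n=\lceil\delta^{-4(2+x_+)/3}\rceil$, inequality (8) gives $R^\star(n)=\Omega(n^{\phi(x_+)})$.

Letting $\nu\uparrow\omega$ completes the proof. ∎

In particular, LR with $\alpha=0$ and the list of all algebraic numbers in $(0,1)$ attains the optimal order $n^{5/14}$ at every algebraic irrational reliability. It is within a logarithmic factor of optimal at every rational one. By Theorem 4, any strategy with regret $O(n^{5/14})$ at one reliability has worst-case regret $\Omega(n^{11/14})$ on every interval $I$ as above that contains it.

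## 6 Conclusion

We have determined how far the $\sqrt n$ regret of gold-task recommendation can be lowered when the empirical score is charged its realized squared error. For a unique best category with reliability $p\in(0,1)$, the optimal order on a given instance is $\Psi_p(n)$, which is $n^{5/14}$ for almost every $p$. With the other parameters fixed, a single strategy can achieve $o(\sqrt n)$ only on countably many reliabilities, and Theorem 4 gives the sharp polynomial price it pays on neighboring ones.

Our lower bound uses the uniqueness of the best category. With several best categories, the platform can abandon one whose score has drifted and use another, and the optimal order in that case remains open. It would also be of interest to find the leading constants, and to treat charges other than the squared error.
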